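# Convergence of Opinion Dynamics With Arbitrary Lipschitz Susceptibilities and Antagonistic Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion model $\dot x=A(x)Ex$ on a signed graph. Zhai and Zheng gave convergence theorems for three particular susceptibility functions, assuming eventual positivity, diagonal semistability and a rank condition. Under a strictly weaker matrix condition, namely diagonal stability on a cone, we prove that every solution converges for all nonnegative locally Lipschitz susceptibilities. The distance to the limit can grow by at most a factor that depends only on $E$. We identify the limit when $E$ is nonsingular or its left and right null spaces are lines spanned by positive vectors. Two further results need no assumption on eigenvalues. For stubborn neutrals, all solutions tend to zero if and only if every principal minor of $-E$ is positive. For a susceptibility vanishing exactly at the two extreme opinions, an integral test decides whether convergence holds on all undirected graphs for all comparable susceptibilities.

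*Index Terms:* Opinion dynamics, signed graphs, susceptibility, diagonal stability, P-matrices.

## I. Introduction

Models of opinion formation usually start from weighted averaging [1], to which Friedkin and Johnsen [2] added individual resistance to persuasion. Amelkin, Bullo and Singh [3] let this resistance depend on the opinion currently held. They analyzed stubborn positives, stubborn neutrals and stubborn extremists on cooperative networks. For linear dynamics with hostile ties, Altafini and Lini [4] obtained unanimity from eventual positivity.

Zhai and Zheng [5] combined the two features in the model $\dot x=A(x)Ex$. Their main result, Theorems 1–3 of [5], treats the three scenarios separately. It assumes that $E=C-\lambda I$, with $C$ eventually positive and $\lambda$ at least the spectral radius of $C$. It also requires a positive diagonal matrix $\Gamma$ with
$$H(\Gamma E)\preceq0,\qquad \operatorname{rank}H(\Gamma E)=\operatorname{rank}E,\tag{1}$$
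where $H$ denotes the symmetric part. Agents fixed at extreme opinions are admitted under an extra feasibility condition. Opposed extremists in general, and matrices with unrestricted eigenvalues, are left there for future work. Later papers show that stubborn positives and neutrals remain in $[-1,1]^N$ exactly under diagonal dominance, give further sufficient conditions for the three scenarios [6], and study sector stability of boundary equilibria for extremists [7].

The model is also a mirror flow, so the classical Volterra–Bregman Lyapunov functions apply to it. The usual convergence proofs for monotone problems need these functions to behave well at the limit point [8], [9]. This already fails for stubborn neutrals. Hendrickx, Gerencsér and Fidan [10] need no such regularity, but their convergence theorems concern symmetric positive definite or Laplacian matrices.

This paper makes the following contributions.

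1. Theorem 1, our main result, replaces eventual positivity and (1) by the strictly weaker Assumption 1. It gives convergence from every initial state for arbitrary agent-dependent locally Lipschitz susceptibilities. Its key step is a bound on transients that is independent of the susceptibilities, proved by a counting argument.
2. Theorem 2 determines the limit under an additional null-space assumption that holds throughout [5]. It covers opposed extremists without a feasibility condition.
3. Theorem 3 gives a necessary and sufficient condition for stubborn neutrals to converge to zero from a closed orthant, with the exact order of decay.
4. Theorem 4 allows any spectrum on undirected graphs. Bounded solutions converge under an integral condition on the susceptibilities, and that condition is sharp for classes of comparable susceptibilities.

Section II sets up the model. Section III contains the results and proofs, Section IV gives two examples, and Section V concludes. The Appendix lists the matrix facts we quote.

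## II. Preliminaries

### A. Notations

Throughout, $\|x\|=\max_i|x_i|$, and $\|x\|_2$ is the Euclidean norm. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. We put $H(M)=(M+M^{\rm T})/2$ and write $M\preceq0$ when a symmetric matrix $M$ is negative semidefinite.

### B. Problem Statements

Let $B=[b_{ij}]$ be the adjacency matrix of a signed digraph, with $b_{ii}=0$. Let $E=B-\operatorname{diag}\{\sigma_1,\dots,\sigma_N\}$ with $\sigma_i>0$. The model of [5] is
$$\dot x_i=a_i(x_i)(Ex)_i,\qquad i=1,\dots,N.\tag{2}$$
We do not assume connectivity. Since $[-1,1]^N$ need not be invariant, we call any locally Lipschitz function $a_i:\mathbb R\to[0,\infty)$ a *susceptibility*. Every nonnegative Lipschitz function on $[-1,1]$ has such an extension, and solutions that stay in the cube do not depend on it. Stubborn positives, neutrals and extremists correspond respectively to
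$$a_i(s)=\tfrac12\max\{1-s,0\},\qquad a_i(s)=s^2,\qquad a_i(s)=\max\{1-s^2,0\}.$$

Fix $x(0)$, and let $\mathcal M=\{i\mid a_i(x_i(0))>0\}$. For $i\in\mathcal M$, let $U_i$ be the component of $\{s\mid a_i(s)>0\}$ containing $x_i(0)$. For $i\notin\mathcal M$, let $U_i=\{x_i(0)\}$. Uniqueness for the scalar equation $\dot s=a_i(s)(Ex(t))_i$ shows that $x_i(t)$ stays in $U_i$. Define the closed box $\mathcal K=\prod_i\overline{U_i}$ and its set of *saturated equilibria*
$$\mathcal S=\{p\in\mathcal K\mid (y_i-p_i)(Ep)_i\le0\ \text{ for all }y\in\mathcal K\text{ and all }i\}.$$
At such a point, each agent either feels no net influence or is pushed against an end of its range.

Our matrix condition involves the cone
$$\mathcal C=\{d\in\mathbb R^N\mid \text{there is }w\text{ with }d_i(Ew)_i>0\text{ whenever }d_i\ne0\}.$$
Membership depends only on the signs of $d$ and survives replacing entries by zero. Thus $\mathcal C$ is a finite union of closed faces of orthants, so it is closed.

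**Assumption 1.** There is a positive diagonal matrix $\Gamma=\operatorname{diag}\{\gamma_1,\dots,\gamma_N\}$ such that $d^{\rm T}\Gamma Ed<0$ for all nonzero $d\in\mathcal C$.

Condition (1) alone implies Assumption 1. Indeed, semidefiniteness gives $\ker(\Gamma E)^{\rm T}\subseteq\ker H(\Gamma E)$, and the rank condition makes these spaces equal. A nonzero $d\in\mathcal C$ has $d^{\rm T}\Gamma Ew>0$ for some $w$. It therefore lies outside this common kernel, and $d^{\rm T}\Gamma Ed<0$. Example 1 shows that the converse fails.

The next assumption is used only to compute limits. By Lemma 3, it follows from the eventual positivity hypothesis of [5].

**Assumption 2.** Either $E$ is nonsingular, or $\ker E=\mathbb Rv_r$ and $\ker E^{\rm T}=\mathbb Rv_l$ with $v_r,v_l>0$.

## III. Analysis of the Opinion Dynamics

### A. Arbitrary Susceptibility Scenario

Suppose that Assumption 1 holds. Put $Q=-\Gamma E$, and scale $\Gamma$ so that $\sum_{i,j}|q_{ij}|\le1$. Then $\|Qz\|\le\|z\|$ and $|y^{\rm T}Qz|\le\|y\|\|z\|$. By compactness, there is $\mu\in(0,1]$ with
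$$d^{\rm T}Qd\ge\mu\|d\|^2\qquad(d\in\mathcal C).\tag{3}$$
For $i\in\mathcal M$ we use the standard dual coordinate
$$u_i(t)=\gamma_i\int_{x_i(0)}^{x_i(t)}\frac{ds}{a_i(s)},\qquad \dot u_i=-(Qx)_i.$$
It is a strictly increasing function of $x_i(t)$.

**Lemma 1.** Every solution satisfies $x(t)-x(s)\in\mathcal C$ for all $s,t$ in its interval of existence.

*Proof:* If $x_i(t)\ne x_i(s)$, then $i\in\mathcal M$. The difference then has the sign of $u_i(t)-u_i(s)=\gamma_i(Ew)_i$, where $w=\int_s^tx$. ∎

The next lemma is the central estimate. Its proof shows that each agent can drive a large increase of the error at most once from each side.

**Lemma 2.** Under Assumption 1, set
$$\Lambda=\frac{5N}{\mu},\qquad \kappa_0=\frac{2(N+5)}{\mu}\Lambda^{2N}.$$
Let $x$ solve (2) on $[0,T]$. Let $p\in\mathbb R^N$, $z=x-p$ and $r>0$, with $\|z(0)\|\le r$. Suppose that $|z_i|\le r$ on $[0,T]$ for every $i$ with $|(Qp)_i|>r$. Then $\|z(T)\|\le\kappa_0r$.

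*Proof:* First, we derive a dissipation inequality. Let $\mathcal F=\{i\in\mathcal M\mid |(Qp)_i|\le r\}$, so that $|z_i|\le r$ for $i\notin\mathcal F$. At a given time $t$, obtain $d$ from $x(t)-x(0)$, and $\zeta$ from $z(t)$, by setting the entries outside $\mathcal F$ to zero. Then $d\in\mathcal C$ by Lemma 1, and
$$\|z-d\|\le r,\qquad\|\zeta-d\|\le r.$$
If $\|z\|\ge r$, then $\|z\|-r\le\|d\|\le2\|z\|$. Hence (3) yields
$$\begin{aligned}\zeta^{\rm T}Qx&=d^{\rm T}Qd+d^{\rm T}Q(z-d)+(\zeta-d)^{\rm T}Qz+\zeta^{\rm T}Qp\\&\ge\mu(\|z\|-r)^2-(N+3)r\|z\|\\&\ge\mu\|z\|^2-(N+5)r\|z\|.\end{aligned}$$
With $R_0=2(N+5)r/\mu$, we obtain
$$\sum_{i\in\mathcal F}z_i(Qx)_i\ge\frac\mu2\|z\|^2\quad\text{whenever }\|z\|\ge R_0.\tag{4}$$

Second, suppose that $\|z(T)\|>\kappa_0r$. For $k=0,\dots,2N$, put $R_k=\Lambda^kR_0$, and let $t_k$ be the last time in $[0,T]$ at which $\|z\|=R_k$. Then $t_0<\dots<t_{2N}<T$, and $\|z\|\ge R_k$ on $[t_k,T]$. Define
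$$J_k=\frac1{R_k}\int_{t_k}^T\|z\|^2dt>0,\qquad \Delta_{ik}=u_i(t_k)-u_i(T).$$
For $i\in\mathcal F$ we have $|\dot u_i|\le\|z\|+r\le2\|z\|^2/R_k$ on $[t_k,T]$. This and the definition of $J_k$ give
$$|\Delta_{ik}|\le2J_k,\qquad J_n\le J_k/\Lambda\quad(n>k).\tag{5}$$
Moreover,
$$\int_{t_k}^T\big(z_i(t)-z_i(t_k)\big)\dot u_i\,dt=\gamma_i\int_{x_i(t_k)}^{x_i(T)}\frac{s-x_i(t_k)}{a_i(s)}\,ds\ge0.$$
Summing over $\mathcal F$ and using (4) gives
$$\sum_{i\in\mathcal F}z_i(t_k)\Delta_{ik}\ge\frac\mu2R_kJ_k.$$
Some term is at least $\mu R_kJ_k/(2N)$. Its two factors have the same sign and are bounded in modulus by $R_k$ and $2J_k$. So for each $k$ there is a pair $(i,\epsilon)\in\mathcal F\times\{-1,1\}$ with
$$\epsilon z_i(t_k)\ge\frac{\mu}{4N}R_k,\qquad \epsilon\Delta_{ik}\ge\frac{\mu}{2N}J_k.\tag{6}$$

There are $2N+1$ values of $k$ and at most $2N$ pairs. Hence one pair serves two values $k<n$. By (5) and (6),
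$$\epsilon z_i(t_n)\ge\tfrac54R_k>\epsilon z_i(t_k),\qquad \epsilon\Delta_{in}\le\frac{2\mu}{5N}J_k<\epsilon\Delta_{ik}.$$
Thus $x_i(t_n)-x_i(t_k)$ and $u_i(t_n)-u_i(t_k)$ have opposite signs. This is impossible, because $u_i$ increases with $x_i$. ∎

**Theorem 1.** Suppose that Assumption 1 holds, and let $\kappa=(2\kappa_0)^{N+1}$. For all susceptibilities $a_1,\dots,a_N$ and every $x(0)\in\mathbb R^N$, the following statements hold.

1) The solution of (2) exists for all $t\ge0$, and for every $p\in\ker E\cup\mathcal S$,
$$\|x(t)-p\|\le\kappa\|x(s)-p\|\qquad(t\ge s\ge0).\tag{7}$$

2) The solution converges to a point of $\mathcal S$.

*Proof:* 1) Restarting the solution does not change $\mathcal K$, so we may take $s=0$. Put $z=x-p$. Both choices of $p$ give $z_i(Qp)_i\ge0$ for all $i$ along the solution.

Take $r_0>\|z(0)\|$ and $r_k=(2\kappa_0)^kr_0$. One of the $N+1$ intervals $(r_k,r_{k+1}]$, $0\le k\le N$, contains none of the numbers $|(Qp)_i|$. Fix this $k$, and suppose that $\|z\|$ first reaches $r_{k+1}$ at time $T$.

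If $|(Qp)_i|>r_k$, then $|(Qp)_i|>r_{k+1}\ge|(Qz)_i|$ on $[0,T]$. So $(Qx)_i$ has the sign of $(Qp)_i$. It follows that $z_i\dot z_i\le0$, and $|z_i|\le r_k$ on $[0,T]$. Lemma 2 now gives $\|z(T)\|\le\kappa_0r_k<r_{k+1}$, a contradiction.

Hence $\|z\|\le\kappa r_0$ on the interval of existence. Letting $r_0\downarrow\|z(0)\|$ proves (7) there. The choice $p=0$ shows that the solution is bounded, hence global.

2) Take $y\in\prod_iU_i$ and the Volterra–Bregman function
$$V(x)=\sum_{i\in\mathcal M}\gamma_i\int_{y_i}^{x_i}\frac{s-y_i}{a_i(s)}\,ds\ge0.$$
It satisfies $\dot V=-(x-y)^{\rm T}Qx$. Define
$$m_T=\frac1T\int_0^Tx\,dt\in\mathcal K,\qquad \beta_T=\frac1T\int_0^Tx^{\rm T}Qx\,dt.$$
Integration gives $\beta_T-y^{\rm T}Qm_T\le V(x(0))/T$. By boundedness, $(m_T,\beta_T)\to(m,\beta)$ along some sequence $T\to\infty$, with $m\in\mathcal K$. The admissible $y$ are dense in $\mathcal K$, so
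$$\beta\le y^{\rm T}Qm\qquad(y\in\mathcal K).\tag{8}$$
On the other hand, Lemma 1, (3) and Jensen's inequality give
$$\begin{aligned}\beta_T-m_T^{\rm T}Qm_T&=\frac1{2T^2}\int_0^T\!\!\int_0^T(x(t)-x(s))^{\rm T}Q(x(t)-x(s))\,ds\,dt\\&\ge\frac{\mu}{2T}\int_0^T\|x(t)-m_T\|^2dt\ \ge\ \frac\mu2\inf_{t\ge0}\|x(t)-m_T\|^2.\end{aligned}$$
Pass to the limit and compare with (8) at $y=m$. We obtain
$$\beta=m^{\rm T}Qm,\qquad \inf_{t\ge0}\|x(t)-m\|=0.$$
Now (8) reads $(y-m)^{\rm T}Qm\ge0$ on $\mathcal K$. Varying one coordinate at a time shows that $m\in\mathcal S$. Finally, (7) yields
$$\limsup_{t\to\infty}\|x(t)-m\|\le\kappa\inf_{s\ge0}\|x(s)-m\|=0.\qquad∎$$

**Corollary 1.** For an undirected graph, Assumption 1 is necessary and sufficient for all solutions to converge for all susceptibilities.

*Proof:* Convergence for $a_i\equiv1$ forces $E\preceq0$, which is (1) with $\Gamma=I$. The converse is Theorem 1. ∎

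**Theorem 2.** Suppose that Assumptions 1 and 2 hold, with arbitrary susceptibilities.

1) If $E$ is singular and $\mathbb Rv_r$ meets the interior of $\mathcal K$, then $x(t)\to\alpha v_r$. Here $\alpha$ is the unique number with $\alpha v_r\in\operatorname{int}\mathcal K$ and
$$\sum_{i=1}^Nv_{li}\int_{x_i(0)}^{\alpha v_{ri}}\frac{ds}{a_i(s)}=0.\tag{9}$$

2) In every other case $\mathcal S$ is a single point. The limit then depends only on $E$ and $\mathcal K$.

*Proof:* For $p,q\in\mathcal S$, the defining inequalities give $(p-q)^{\rm T}\Gamma E(p-q)\ge0$. Therefore
$$p,q\in\mathcal S,\quad p-q\in\mathcal C\quad\Longrightarrow\quad p=q.\tag{10}$$

1) Each term of (9) is continuous and strictly increasing on the open interval $\{\alpha\mid\alpha v_r\in\operatorname{int}\mathcal K\}$. At a finite right endpoint, some $\alpha v_{ri}$ approaches a zero of $a_i$. The corresponding integral tends to $+\infty$ by the Lipschitz property. If the interval is unbounded above, all terms are eventually positive. The left end is symmetric. So (9) has exactly one root, and $p=\alpha v_r\in\mathcal S$.

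Put $y_i(t)=\int_{p_i}^{x_i(t)}ds/a_i(s)$. Then $v_l^{\rm T}y(0)=0$ and $v_l^{\rm T}\dot y=v_l^{\rm T}Ex=0$. Thus $y(t)$ lies in the range of $E$. It has the signs of $x(t)-p$, so $x(t)-p\in\mathcal C$. Since $\mathcal C$ is closed, (10) identifies the limit with $p$.

2) The set $\mathcal S$ is nonempty by Theorem 1. If $E$ is nonsingular, then $\mathcal C=\mathbb R^N$ and (10) applies.

Otherwise the range of $E$ is $v_l^\perp$. Then $\mathcal C$ contains every vector having a zero entry or entries of both signs. By (10), two distinct points of $\mathcal S$ can be labeled so that $p<q$. Saturation gives $Ep\le0\le Eq$. Since $v_l^{\rm T}E=0$, we get $Ep=Eq=0$. Their midpoint lies in $\mathbb Rv_r\cap\operatorname{int}\mathcal K$, which is excluded. ∎

**Corollary 2.** Suppose that Assumptions 1 and 2 hold and $x(0)\in[-1,1]^N$. If $E$ is singular, then $x(t)\to\alpha v_r$ in the following cases.

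1) For stubborn positives with $x(0)<\mathbf 1$, the value $\alpha$ is determined by $\alpha v_r<\mathbf 1$ and
$$\prod_i(1-\alpha v_{ri})^{v_{li}}=\prod_i(1-x_i(0))^{v_{li}}.$$

2) For stubborn neutrals with $x(0)>0$ or $x(0)<0$,
$$\alpha=\frac{\sum_iv_{li}/v_{ri}}{\sum_iv_{li}/x_i(0)}.$$

3) For stubborn extremists with $\|x(0)\|<1$,
$$\sum_iv_{li}\operatorname{artanh}(\alpha v_{ri})=\sum_iv_{li}\operatorname{artanh}x_i(0).$$

In all remaining cases of the three scenarios, the limit is the unique point of $\mathcal S$. This point is $0$ whenever $0\in\mathcal K$.

*Proof:* The listed cases are exactly those covered by Theorem 2.1), and the formulas evaluate (9). The rest follows from Theorem 2.2), since $\mathcal K\cap\ker E\subseteq\mathcal S$. ∎

The boundary limits named in [5, Theorems 1 and 3] belong to $\mathcal S$, so Corollary 2 recovers them. It also settles the case of opposed extremists raised in [5, Example 1]. Once some extremists are fixed at $\pm1$, the others converge to a profile independent of their initial opinions in $(-1,1)$.

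### B. Stubborn Neutrals Scenario

We now drop Assumptions 1 and 2 and take $a_i(s)=s^2$.

**Theorem 3.** For any signed digraph and any closed orthant $\mathcal O$, the following are equivalent.

1) Every solution starting in $\mathcal O$ exists for all $t\ge0$ and tends to $0$.

2) For each nonzero $w\in\mathcal O$, there is $i$ with $w_i(Ew)_i<0$.

If they hold, there are $c_1,c_2>0$, depending only on $E$, such that every solution in $\mathcal O$ satisfies
$$c_1t^{-1/2}\le|x_i(t)|\le c_2t^{-1/2}$$
for all large $t$ and all $i$ with $x_i(0)\ne0$.

*Proof:* After changing signs of coordinates and rescaling time, we may assume that $\mathcal O=\{x\ge0\}$ and that $Q=-E$ satisfies $\|Qz\|\le\|z\|$. For $i\in\mathcal M$, put $y_i=1/x_i>0$, so that $\dot y_i=(Qx)_i$.

First, suppose that 2) fails. By Lemma 4, there is a nonzero $\ell\ge0$ with $(Q^{\rm T}\ell)_i\le0$ wherever $\ell_i>0$. Start at any positive multiple of $\ell$. Then
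$$\frac d{dt}\sum_{i\in\mathcal M}\ell_iy_i=(Q^{\rm T}\ell)^{\rm T}x\le0.$$
The $y_i$ stay bounded, so 1) fails.

Second, suppose that 2) holds. By compactness, there is $c\in(0,1]$ with $\max_iw_i(Qw)_i\ge c\|w\|^2$ for $w\ge0$. For $w\neq0$, a maximizing index satisfies
$$w_i\ge c\|w\|,\qquad (Qw)_i\ge c\|w\|.\tag{11}$$
Let $x(0)\ne0$, $\theta(t)=\int_0^t\|x\|$ and $\delta=c/(8N)$. Note that $|\dot y_i|\le\dot\theta$. We claim that, for each $T>0$ in the interval of existence,
$$\min_{i\in\mathcal M}y_i(T)>\delta^{2N+1}\theta(T).\tag{12}$$

Suppose not. For $h=\delta^{2k}\theta(T)$, $k=0,\dots,N$, the intervals $(\delta h,h/\delta)$ are disjoint. Choose $h$ so that its interval contains no $y_i(T)$. The set $\mathcal J=\{i\in\mathcal M\mid y_i(T)\le\delta h\}$ is nonempty. Choose $s\in[0,T)$ with $\theta(T)-\theta(s)=h$, and put $w=\int_s^Tx$. Since $x\ge0$, we have $\|w\|\ge h/N$.

On $[s,T]$ we have $y_i\le2h$ for $i\in\mathcal J$, and $y_j\ge h/(2\delta)$ for $j\in\mathcal M\setminus\mathcal J$. Hence $x_j\le4\delta\|x\|$ for every $j\notin\mathcal J$, and
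$$w_j\le4\delta h<c\|w\|.$$
The index $i$ in (11) must therefore lie in $\mathcal J$. But then
$$y_i(T)=y_i(s)+(Qw)_i>ch/N>\delta h,$$
a contradiction. This proves (12).

With $L=\delta^{-2N-1}$, (12) gives $\dot\theta=\|x\|\le L/\theta$. So the solution is global, and $\theta\le\sqrt{2Lt}$. For $i\in\mathcal M$ we also have
$$\dot\theta\ge x_i\ge\frac1{y_i(0)+\theta},$$
whence $y_i(0)+\theta\ge\sqrt{2t}$. Thus $\theta\ge\sqrt t$ for large $t$, and then
$$\frac1{y_i(0)+\sqrt{2Lt}}\le x_i(t)\le\frac L{\sqrt t}.$$
This proves 1) and the rate. ∎

**Corollary 3.** For stubborn neutrals, all solutions in $\mathbb R^N$ tend to $0$ if and only if all principal minors of $-E$ are positive.

*Proof:* Apply Theorem 3 to every orthant and use Lemma 5. ∎

These results replace the sufficient conditions for convergence to zero in [5, Theorem 2] by exact ones. Condition 2) is known as strict semimonotonicity. Its role here is analogous to its role for reflecting Brownian motion in an orthant [11].

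### C. Stubborn Extremists Scenario

This subsection treats undirected graphs with arbitrary spectrum. Part 1) below adapts the entropy trapping argument of Akin and Hofbauer [12]. Hong [13] used that argument for symmetric Lotka–Volterra systems, which include stubborn positives. Related convergence results for power-law scalings appear in [14], and nonconvergence of regularized dynamics in constrained optimization is studied in [15]. Our addition is the exact threshold in part 2).

**Theorem 4.**

1) Let $E$ be symmetric. Suppose that $|s-b|/a_i(s)$ is integrable on $U_i$ near each finite endpoint $b$ of $U_i$, for all $i\in\mathcal M$. If the solution is bounded, then it converges.

2) Let $a$ be Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero at $\pm1$. Then
$$\int_{-1}^1\frac{1-s^2}{a(s)}\,ds<\infty\tag{13}$$
holds if and only if all solutions in $[-1,1]^N$ converge, for every $N$, every symmetric $E$ with negative diagonal, and all Lipschitz $a_i$ with $a/2\le a_i\le a$.

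*Proof:* 1) Put $Q=-E$ and $f(x)=\frac12x^{\rm T}Qx$, so that $\dot f=-\sum_ia_i(x_i)(Qx)_i^2$. Let $p$ be an accumulation point, $g=Qp$ and $z=x-p$. Then $f(x(t))\ge f(p)$, and LaSalle's principle gives $a_i(p_i)g_i=0$.

For $i\in\mathcal M$, the function
$$V_i=\int_{p_i}^{x_i}\frac{s-p_i}{a_i(s)}\,ds$$
is finite by hypothesis. It tends to zero as $x_i\to p_i$ and increases strictly as $x_i$ moves away from $p_i$. Since $\dot V_i=-z_i(Qx)_i$, symmetry gives
$$\sum_{i\in\mathcal M}\dot V_i=-2\big(f(x)-f(p)\big)+g^{\rm T}z\le g^{\rm T}z.$$

If $i\in\mathcal M$ and $g_i\ne0$, then $p_i$ is an endpoint of $U_i$, so $z_i$ has a fixed sign. Hence $\mathcal J=\{i\in\mathcal M\mid g_iz_i>0\}$ does not depend on time. For sufficiently small $\varepsilon>0$, we have $\dot V_i\le-g_iz_i/2$ whenever $i\in\mathcal J$ and $\|z\|\le\varepsilon$. Thus
$$W=\sum_{i\in\mathcal M}V_i+2\sum_{i\in\mathcal J}V_i$$
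is nonincreasing while $\|z\|\le\varepsilon$. It has a positive lower bound where $\|z\|=\varepsilon$, and it tends to zero along times with $x\to p$. So the solution eventually stays within $\varepsilon$ of $p$. Since $\varepsilon$ can be arbitrarily small, $x(t)\to p$.

2) The cube is invariant, so (13) is sufficient by 1). Suppose that (13) fails. Replacing $x$ by $-x$ if necessary, assume that the integral diverges at $1$. We construct a nonconvergent solution for
$$E=\begin{bmatrix}-1&1&1&-1\\1&-1&1&-1\\1&1&-1&30\\-1&-1&30&-1\end{bmatrix}.$$

Let $X'=a(X)$ with $X(0)=0.9$, so that $X$ increases to $1$. For $0<\lambda<\lambda'$, Tonelli's theorem gives
$$\int_0^\infty\big[X(\lambda't)-X(\lambda t)\big]dt=\Big(\frac1\lambda-\frac1{\lambda'}\Big)\int_0^\infty sX'(s)\,ds=\infty,\tag{14}$$
because $\int_0^\infty sX'(s)\,ds=\int_0^\infty(1-X)\,dt=\int_{0.9}^1(1-s)/a(s)\,ds$.

For $i=3,4$, put $x_i(t)=X(\tau_i(t))$. Here $\tau_3(t)=20t$, $\tau_4(0)=0$, and $\dot\tau_4\in[16,24]$ is still to be chosen. Let $D(t)=\int_0^t(x_3-x_4)$. If $\dot\tau_4=16$ from some time on, then eventually $\tau_4\le18t$, and (14) gives $D\to+\infty$. Likewise, $\dot\tau_4=24$ from some time on gives $D\to-\infty$.

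We may therefore proceed as follows for $n=1,2,\dots$. Hold $\dot\tau_4$ at $16$ until $D>n$, and raise it linearly to $24$ in unit time. Hold it there until $D<-n$, and lower it linearly to $16$ in unit time. The resulting $\dot\tau_4$ is Lipschitz.

Define $x_1=x_2=\xi$ by $\int_0^{\xi(t)}ds/a(s)=D(t)$. This is possible because the integral maps $(-1,1)$ onto $\mathbb R$. The first two equations of (2) hold with $a_1=a_2=a$, and
$$\liminf_{t\to\infty}\xi(t)=-1,\qquad\limsup_{t\to\infty}\xi(t)=1.$$

For $i=3,4$ we have $(Ex)_i\in[24,32]$. So $h_i=\dot\tau_i/(Ex)_i$ takes values in $[1/2,1]$. It is Lipschitz in $t$, since $\dot x$ is bounded. The function $x_i$ increases bijectively from $[0,\infty)$ onto $[0.9,1)$, so we can set
$$a_i(x_i(t))=h_i(t)\,a(x_i(t)).$$
Complete the definition by $a_i=h_i(0)a$ on $[-1,0.9]$ and $a_i(1)=0$. Then the last two equations of (2) hold, and $a/2\le a_i\le a$.

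Finally, $a_i$ is continuous on $[-1,1]$ and locally Lipschitz on $[-1,1)$. Since $\dot x_i\ge16a(x_i)$, we have $|a_i'|\le\operatorname{Lip}(a)+\operatorname{Lip}(h_i)/16$ almost everywhere. Hence $a_i$ is Lipschitz. ∎

In particular, stubborn extremists converge on every undirected signed graph from every initial state in the cube. For $a(s)=(1-s^2)^\nu$ with $\nu\ge1$, convergence throughout the class $a/2\le a_i\le a$ holds exactly when $\nu<2$.

### D. Further Discussion

**Remark 1.** The bound $|\alpha|\le1/\|v_r\|$ stated in [5] holds for solutions that remain in the cube, but not in general. If $v_r$ is not a multiple of $\mathbf 1$, Corollary 2.2) with $x(0)=\mathbf 1$ gives $\alpha>1/\|v_r\|$. This agrees with the well-posedness result of [6]. Under Assumption 1, (7) keeps every solution with $\|x(0)\|\le1/\kappa$ inside the cube, whatever the susceptibilities.

**Remark 2.** Theorem 1 also covers every strongly connected graph with $\sigma_i\ge\sum_j|b_{ij}|$. Let $\gamma>0$ be a left null vector of the Laplacian of $[|b_{ij}|]$. Then
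$$-2d^{\rm T}\Gamma Ed=\sum_{i,j}\gamma_i|b_{ij}|\big(d_i-\operatorname{sgn}(b_{ij})d_j\big)^2+2\sum_i\gamma_i\Big(\sigma_i-\sum_j|b_{ij}|\Big)d_i^2.$$
The right side is nonnegative and vanishes only if $Ed=0$. Hence (1) holds.

**Remark 3.** Theorem 1 fails if the susceptibilities are replaced by arbitrary gains $a_i(t)\in[0,1]$. The matrix $E=\left[\begin{smallmatrix}-1&2\\-2&-1\end{smallmatrix}\right]$ has $H(E)=-I$. Activating the agents alternately for long periods approximates the updates $x_1\leftarrow2x_2$ and $x_2\leftarrow-2x_1$, and produces unbounded solutions.

## IV. Numerical Examples

Both examples use exact computations.

**Example 1.** Let
$$E=\begin{bmatrix}-4&0&1&7\\0&-4&7&1\\4&-2&-4&0\\-2&4&0&-4\end{bmatrix}.$$
Its eigenvalues are $0$, $-8$ and $-4\pm6\mathrm i$, with $v_r=(2,2,1,1)^{\rm T}$ and $v_l=(1,1,2,2)^{\rm T}$. By Lemma 3, $E+8I$ is eventually positive with spectral radius $8$. So $E$ meets the standing assumptions of [5].

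However, no positive diagonal $\Gamma$ gives $H(\Gamma E)\preceq0$. Such a $\Gamma$ would satisfy $H(\Gamma E)v_r=0$, hence $E^{\rm T}\Gamma v_r=0$. Up to scale, this forces $\Gamma=\operatorname{diag}\{1,1,4,4\}$. But then $d=(2,-2,1,-1)^{\rm T}$ gives $d^{\rm T}\Gamma Ed=8>0$.

Assumption 1 nevertheless holds with $\Gamma=I$. We have
$$d^{\rm T}Ed=-4\|d\|_2^2+5(d_1+d_2)(d_3+d_4).$$
Let $d\in\mathcal C$ be nonzero. Up to a global sign, we need only consider the case where both sums are positive. Since $v_l^{\rm T}E=0$, the cone $\mathcal C$ contains no positive vector. By the symmetry of the quadratic form, we may assume $d_2\le0$. Then
$$(d_1+d_2)(d_3+d_4)\le d_1(d_3+d_4)\le\|d\|_2^2/\sqrt2.$$
As $5/\sqrt2<4$, we get $d^{\rm T}Ed<0$. Theorems 1 and 2 therefore apply.

For instance, take stubborn extremists with $x_1(0)=1$, $x_3(0)=-1$ and $|x_2(0)|,|x_4(0)|<1$. The equations $(Ex)_2=(Ex)_4=0$ give $(x_2,x_4)=(-5/2,-3)$, so the feasibility condition of [5] fails as well. The point $p=(1,-1,-1,-1)^{\rm T}$ has $(Ep)_2=-4$ and $(Ep)_4=-2$. It is saturated, and hence it is the limit.

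**Example 2.** Let $E=-I-bP$, where $b>0$ and $P$ is a $3\times3$ cyclic permutation matrix. The eigenvalues are $-1-b$ and $-1+b/2\pm\mathrm i\sqrt3\,b/2$.

For $b<2$, $H(E)$ is negative definite and Theorem 1 applies. For $b=2$, we still have $H(E)\preceq0$, but constant susceptibilities give periodic solutions. So the inequality in Assumption 1 cannot be made nonstrict. For $b>2$, the linear model is unstable.

The principal minors of $-E$ take only the values $1$ and $1+b^3$. By Theorem 3 and Corollary 3, every nonzero opinion of a stubborn neutral decays with order $t^{-1/2}$, for every $b>0$.

## V. Conclusion

Diagonal stability on the cone $\mathcal C$ guarantees convergence of (2) for all susceptibilities and initial states, with a transient bound determined by the network. This strengthens the convergence theorems of [5] in the matrix condition, the susceptibilities and the initial data, and it identifies the limit throughout their setting. Without eigenvalue assumptions, we obtained exact criteria for the decay of stubborn neutrals and for robust convergence of extremists on undirected graphs. We have not characterized the directed graphs on which convergence holds for all susceptibilities, nor optimized $\kappa$.

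## Appendix: Facts About Matrices

**Lemma 3 ([16]).** A real square matrix $C$ is eventually positive, meaning $C^k>0$ for all large $k$, if and only if its spectral radius is a simple positive eigenvalue that exceeds all other eigenvalues in modulus and has positive left and right eigenvectors.

**Lemma 4 ([17, Section 3.9]).** Call $M$ strictly semimonotone if every nonzero $w\ge0$ has an index $i$ with $w_i(Mw)_i>0$. Then $M$ is strictly semimonotone if and only if $M^{\rm T}$ is.

**Lemma 5 (Fiedler and Pták; see [17, Section 3.3]).** All principal minors of $M$ are positive if and only if every nonzero $w\in\mathbb R^N$ has an index $i$ with $w_i(Mw)_i>0$.

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Adv. Group Process.*, vol. 16, 1999.

[3] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

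[4] C. Altafini and G. Lini, "Predictable dynamics of opinion forming for networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] S. Zhai and W. X. Zheng, "Generalized dynamics in social networks with antagonistic interactions," arXiv:1801.08713, 2018.

[6] S. Zhai and W. X. Zheng, "Dynamic behavior for social networks with state-dependent susceptibility and antagonistic interactions," *Automatica*, vol. 129, 2021.

[7] S. Zhai and W. X. Zheng, "On sector stability of opinion dynamics with stubborn extremists," *Automatica*, vol. 144, art. 110454, 2022.

[8] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, 2004.

[9] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Math. Program.*, vol. 173, 2019.

[10] J. M. Hendrickx, B. Gerencsér, and B. Fidan, "Trajectory convergence from coordinate-wise decrease of quadratic energy functions, and applications to platoons," arXiv:1903.00290, 2019.

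[11] L. M. Taylor and R. J. Williams, "Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant," *Probab. Theory Related Fields*, vol. 96, 1993.

[12] E. Akin and J. Hofbauer, "Recurrence of the unfit," *Math. Biosci.*, vol. 61, pp. 51–62, 1982.

[13] W. E. Hong, "Convergence problems in nonlocal dynamics with nonlinearity," Ph.D. dissertation, Carnegie Mellon University, arXiv:2205.09213, 2022.

[14] P. Tseng, I. M. Bomze, and W. Schachinger, "A first-order interior-point method for linearly constrained smooth optimization," *Math. Program.*, vol. 127, 2011.

[15] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "Follow the regularized leader does not converge in constrained optimization," arXiv:2610.35004, 2026.

[16] D. Noutsos, "On Perron–Frobenius property of matrices having some negative entries," *Linear Algebra Appl.*, vol. 412, 2006.

[17] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.
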